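# Tensor Completion versus Tensor Denoising with Smoothness: A Sharp Threshold for Finite Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor may be observed at a few noisy entries (*completion*) or at every entry with proportionally larger noise (*denoising*). We ask when smoothness makes these problems statistically the same. We consider $\alpha$-Hölder functions of $K\ge2$ variables with fixed Tucker rank, $n$ independently sampled entries, and Gaussian noise of known variance. If $\alpha>1/2$, then for every fixed $K$ and every sampling distribution, any test, or any rule with a bounded number of actions and bounded loss, is matched in the other problem up to a uniformly vanishing error. No incoherence, eigengap, or restricted strong convexity is assumed. For regular sampling patterns, $\exp(n^c)$ actions are allowed for some $c>0$, and confidence balls also transfer. Under uniform sampling, the equivalence fails for $\alpha\le1/2$, and full Le Cam equivalence fails for all $\alpha\le K/2$. The positive result follows from a theorem on arbitrary bounded regression classes: a bound $H(t)$ on the sup-norm entropy guarantees equivalence for boundedly many actions if and only if $\int_0^1 tH(t)\,dt<\infty$. The results are statistical, and no efficient algorithm is claimed.

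## 1. Introduction

Spatiotemporal arrays, such as videos, spectra, and brain images, often have low rank and also vary smoothly along their modes. Imaizumi & Hayashi (2017) modeled such an array as a discretized smooth function and proposed the smoothed Tucker decomposition. They gave error bounds for *tensor recovery*, where every entry is observed with noise, and for *tensor interpolation*, where whole slices are missing. Their analysis covers both problems through a restricted strong convexity condition on the sampling operator.

This raises a basic question: *for smooth low-rank tensors, is missing data just another form of noise?* A positive answer would be useful because the fully observed Gaussian model is much simpler. It can be written in any orthonormal basis, and it has no sampling operator. The optimal power of a rank test, or the optimal size of a confidence region for a missing frame, could be computed there and would then hold for completion.

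Le Cam's theory of experiments makes the question precise. For smooth functions of $K$ variables, regression is asymptotically equivalent to Gaussian white noise when the smoothness exceeds $K/2$ (Reiss, 2008). For a four-way tensor, this requires more than two derivatives. The proof approximates the class by a linear space of dimension $n$. Low rank is of no use in that step, because rank-one tensors span the whole space.

**Contributions** We show that low rank reduces the required smoothness to $1/2$ in every order, provided that the number of possible decisions is not too large. We also show that this proviso is necessary. Throughout, the order and rank are fixed, entries are sampled independently, and the noise is Gaussian with known variance.

The main tool is a *smoothed Bayes risk* (SBR). It approximates the Bayes risk of a given decision problem by a functional whose fourth derivatives are bounded independently of the size of the parameter space. This allows us to replace sampled entries by Gaussian noise one at a time, without any linear approximation of the class.

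Our results are as follows.

- **Order-free threshold.** For $\alpha>1/2$ and any sampling distribution, completion and denoising are equivalent for problems with boundedly many actions. Under uniform sampling with $K\ge2$, a test separates them when $\alpha\le1/2$.
- **Exact entropy criterion.** For general bounded classes, $\int_0^1tH(t)\,dt<\infty$ is exactly the condition on sup-norm entropy that guarantees this equivalence.
- **Number of actions.** Regular sampling patterns allow $\exp(n^c)$ actions. Under uniform sampling, $\exp(O(n^{2\alpha/K}))$ actions separate the problems whenever $\alpha\le K/2$.
- **Interpolation.** Under uniform sampling with $\alpha>1/2$, the optimal $L_2$ error for a wholly missing slice has order $n^{-\alpha/(2\alpha+2)}$ for every $K\ge2$.

**Related Works** Tensor denoising and completion are usually analyzed separately. See Zhang & Xia (2018) and Xia et al. (2021) for estimation, and Agterberg & Zhang (2024) and Ma & Xia (2024) for inference. These studies provide efficient algorithms under conditions on singular values or incoherence. Suzuki et al. (2016) obtained univariate-type rates for low-rank models with smooth factors.

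Equivalence of regression and white noise was proved by Brown & Low (1996), extended to random design by Brown et al. (2002), and extended to every dimension by Reiss (2008). Jirak et al. (2026) treat additive models. Efromovich & Samarov (1996) and Brown & Zhang (1998) gave counterexamples at low smoothness. Our counterexample for tests borrows from the former the idea that squared responses carry extra information. Comparison through finitely many actions goes back to Blackwell and is developed in Torgersen (1991).

Replacing observations one at a time is Lindeberg's method. Korada & Montanari (2011) and Krzakala et al. (2016) used such arguments to prove universality of normalized free energies and mutual information. We need a finer conclusion, namely a vanishing error in the risk, uniformly over all priors and losses. We also use the filtering equation of Wonham (1965) and estimation by pairwise tests (Birgé, 1983).

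## 2. Preliminaries

Let $P$ be a probability measure, with $L_p(P)$ norms $\|\cdot\|_p$ and inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal F$ be a class of measurable functions bounded by $B$. Its entropy $H_{\mathcal F}(t)$ is the logarithm of the smallest size of a subset of $\mathcal F$ that approximates every member within $t$ in sup-norm. The constants $c,C>0$ may change from line to line, and $n\ge2$.

### 2.1. Tucker Rank and Smoothness

A function on $[0,1]^K$ has *Tucker rank at most $R$* if
$$f(x)=\sum_{r_1,\dots,r_K=1}^R g_{r_1\dots r_K}\,u^{(1)}_{r_1}(x_1)\cdots u^{(K)}_{r_K}(x_K)$$
for some core $g$ and univariate functions $u_r^{(k)}$.

Put $\underline\alpha=\lceil\alpha\rceil-1$. We denote by $\mathcal T$ the set of such functions whose partial derivatives of order at most $\underline\alpha$ are bounded by $B$, and whose derivatives of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant $B$. The parameters $K\ge2$, $R\ge1$, $\alpha>0$, and $B>0$ are fixed.

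### 2.2. Application Problems for Tensors

We normalize the noise variance to one. In the *completion experiment* $\mathcal C_n$, we observe
$$(x_i,y_i),\qquad y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where all $x_i\sim P$ and $\epsilon_i\sim N(0,1)$ are independent. In the *denoising experiment* $\mathcal G_n$, we observe
$$Z(\varphi)=n\langle f,\varphi\rangle+\sqrt n\,W(\varphi),\qquad \varphi\in L_2(P),$$
where $W$ is standard white noise on $L_2(P)$.

If $P$ is uniform on a finite set $S$ of grid points, then $\mathcal G_n$ reveals every entry in $S$ with independent $N(0,|S|/n)$ noise. For a full grid, this is tensor recovery.

### 2.3. Comparison of Experiments

A decision problem consists of a finite action set $\mathcal A$ and a loss $\ell:\mathcal A\times\mathcal F\to[0,1]$. Rules may be randomized.

Let $\Delta_n(\ell)$ be the infimum of all $\varepsilon\ge0$ with the following property. For each rule in either experiment, some rule in the other has risk larger by at most $\varepsilon$ *at every* $f\in\mathcal F$. For $A\ge2$, define
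$$\Delta_{n,A}=\sup\{\Delta_n(\ell):|\mathcal A|\le A\}.$$
The case $A=2$ includes all tests between composite hypotheses. Full Le Cam equivalence requires $\sup_A\Delta_{n,A}\to0$.

We measure the complexity of a loss by
$$\mathfrak r_m(\ell)=\sup_{f_1,\dots,f_m\in\mathcal F}\ \mathbb E\max_{a\in\mathcal A}\Big|\frac1m\sum_{j=1}^m e_j\,\ell(a,f_j)\Big|,$$
where the $e_j$ are independent uniform signs. With $A$ actions, $\mathfrak r_m(\ell)\le\sqrt{2\log(2A)/m}$.

## 3. SBR: Smoothed Bayes Risk

### 3.1. Smoothness on Posteriors

Fix a finite set $\Theta\subset\mathcal F$, a distribution $\mu$ on $\Theta$, and a map $h:\Theta\to\mathbb R^d$. Draw $\theta\sim\mu$ and observe a standard Brownian motion with drift $h(\theta)$. The posterior $\mu_s$ at time $s$ satisfies the filtering equation
$$d\mu_s(\theta)=\mu_s(\theta)\Big\langle h(\theta)-\int h\,d\mu_s,\ d\widetilde W_s\Big\rangle,$$
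where $\widetilde W$ is a Brownian motion (Wonham, 1965). For a smooth functional $\Phi$, Itô's formula gives
$$\frac d{ds}\mathbb E\,\Phi(\mu_s)=\mathbb E\,\mathcal L_h\Phi(\mu_s),\qquad
\mathcal L_h\Phi(\mu)=\frac12\sum_{i=1}^d\frac{d^2}{dt^2}\Phi\big(\mu(1+tg_i)\big)\Big|_{t=0},\tag{1}$$
where $g=h-\int h\,d\mu$.

One unit of white noise is such an observation, run for unit time with $h(\theta)=\theta\in L_2(P)$. One sampled entry at $x$ is another, with $h^x(\theta)=\theta(x)$. Since $\mathcal L_h$ is linear in the Gram matrix of $g$,
$$\int\mathcal L_{h^x}\Phi\,dP(x)=\mathcal L_h\Phi.\tag{2}$$
The two observations therefore have the same first-order effect, and their difference is controlled by $\mathcal L^2\Phi$.

### 3.2. Objective Function

The posterior Bayes risk $V_0(\mu)=\min_a\int\ell(a,\theta)\,d\mu(\theta)$ is not differentiable. We smooth it in two steps.

First, we add curvature. Let $A=|\mathcal A|\ge2$, $\delta\in(0,1]$, and $\psi(u)=u+\delta u^2$. For a distribution $p$ on $\mathcal A$, put $\ell_p=\sum_ap_a\ell(a,\cdot)$. For nonnegative weights $\omega$ on $\Theta$, define
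$$V(\omega)=\min_p\Big[\sum_\theta\omega_\theta\,\psi(\ell_p(\theta))+\frac{\delta}{\log A}\sum_ap_a\log p_a\Big].\tag{3}$$

Second, we replace $\mu$ by a weighted sample. Take an integer $m\ge1$ and independent variables $N\sim\mathrm{Poisson}(m)$, $\theta_j\sim\mu$, and $r_j\sim\mathrm{Unif}(0,1)$. With $w(r)=4(1-r)_+^3$, the SBR is
$$\Phi(\mu)=\mathbb E\,V(\omega),\qquad \omega=\frac1m\sum_{j=1}^Nw(r_j)\,\mathbf 1_{\theta_j}.\tag{4}$$

Write $S_h(\mu)=\iint\|h(\theta)-h(\theta')\|^4\,d\mu(\theta)\,d\mu(\theta')$.

**Lemma 1.** *The functional $\Phi$ is smooth. With a universal constant $C$, for all $\mu$ and $h$,*
$$|\Phi(\mu)-V_0(\mu)|\le\delta+72\,\mathfrak r_m(\ell),\qquad |\mathcal L_h^2\Phi(\mu)|\le\frac{Cm}{\delta}\,S_h(\mu).$$

The operator $\mathcal L_h^2$ contains four derivatives. The curvature absorbs two of them at cost $1/\delta$, and the sampling absorbs the other two at cost $m$.

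## 4. Theoretical Analysis

For $0\le i<n$, let $\mathcal H_i$ consist of $i$ sampled entries and an independent copy of $\mathcal G_{n-1-i}$. Draw $f$ from a finitely supported prior $\pi$ on $\mathcal F$, observe $\mathcal H_i$, and draw $f'$ from the posterior. Define
$$\kappa_n=n\,\sup_{\pi,i}\mathbb E\|f-f'\|_4^4 .$$
In particular, $\kappa_n\to0$ if $f$ can be estimated in these experiments with fourth-power $L_4$ risk $o(1/n)$, uniformly. All proofs are given in the supplementary material.

### 4.1. Bounds for General Classes

**Theorem 2.** *There is a universal constant $C$ such that, for every $P$, bounded class $\mathcal F$, loss $\ell$, and integer $m\ge1$,*
$$\Delta_n(\ell)\le C\big(\mathfrak r_m(\ell)+\sqrt{m\kappa_n}\big).$$
*Consequently, $\Delta_{n,A}\le C(\kappa_n\log A)^{1/4}$.*

The dimension of the linear span of $\mathcal F$ does not appear in this bound. This leads to a criterion that involves only entropy.

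**Theorem 3.** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing.*

*(a) Suppose $\int_0^1tH(t)\,dt<\infty$. For every fixed $P$ and every bounded class with $H_{\mathcal F}\le H$, we have $\kappa_n\to0$. Hence $\Delta_{n,A}\to0$ for each fixed $A$.*

*(b) Suppose $\int_0^1tH(t)\,dt=\infty$. There is a bounded class on $[0,1]$ with $H_{\mathcal F}\le H$ such that, for uniform $P$, $\limsup_n\Delta_{n,2}\ge1/2$.*

### 4.2. Bounds for Smooth Tensors

We now take $\mathcal F=\mathcal T$. The following assumption is needed only to obtain a rate.

**Assumption 4** (Regular pattern). *There is $c_0>0$ such that $P\{x':\|x'-x\|_\infty\le u\}\ge c_0u^K$ for every $x$ in the support of $P$ and every $u\in(0,1]$.*

It holds for the uniform distribution on the cube, and on the cube with a fixed slab removed. It also holds on equispaced grids, with $c_0$ independent of the resolution. Thus whole slices may be missing, and the grid may grow with $n$.

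**Theorem 5.** *Let $\alpha>1/2$. For every fixed $P$ and $A$, we have $\Delta_{n,A}\to0$. Under Assumption 4, $\kappa_n\le Cn^{-\gamma}(\log n)^3$, and hence*
$$\Delta_{n,A}\le C\big(n^{-\gamma}(\log n)^3\log A\big)^{1/4},\qquad \gamma=\frac{2\alpha-1}{2\alpha+1+K\max(\alpha,1)}.$$
*The constants depend only on $K,R,\alpha,B,c_0$.*

The condition on $\alpha$ cannot be weakened, and some restriction on $A$ is necessary, even at rank one.

**Theorem 6.** *Let $P$ be uniform on $[0,1]^K$.*

*(a) If $\alpha\le1/2$, then $\liminf_n\Delta_{n,2}>0$. If $\alpha<1/2$, this limit inferior is at least $1/2$.*

*(b) If $\alpha\le K/2$, there are $A_n$ with $\log A_n=O(n^{2\alpha/K})$ and $\liminf_n\Delta_{n,A_n}>0$. This already occurs on subclasses $\mathcal F_n\subset\mathcal T$ for which $\kappa_n\to0$ and $\kappa_n\log A_n=O(1)$.*

The last statement shows that the sufficient condition $\kappa_n\log A\to0$ from Theorem 2 is sharp for general classes.

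### 4.3. Applications

#### 4.3.1. Tensor Recovery

Theorem 5 applies directly to tests, for example a test of rank $R-1$ against rank $R$. The first bound of Theorem 2 also transfers confidence balls, with asymptotically the same radius and level.

Let $\Psi$ be a bounded linear map from $C([0,1]^K)$ to a Hilbert space. The target $\Psi f$ may be the whole tensor, a slice, or a single entry.

**Proposition 7.** *Suppose that $\alpha>1/2$ and Assumption 4 holds. Let $r>0$ and $\eta\in(0,1]$. For every estimator $\widehat\Psi$ in either experiment, there is an estimator $\widetilde\Psi$ in the other such that, for all $f\in\mathcal T$,*
$$\mathbb P_f\big(\|\widetilde\Psi-\Psi f\|>(1+\eta)r\big)\le\mathbb P_f\big(\|\widehat\Psi-\Psi f\|>r\big)+C\eta^{-1}n^{-\gamma/5}.$$
*The constant does not depend on $r$, $\eta$, or $\Psi$.*

#### 4.3.2. Tensor Interpolation

Under uniform sampling, a given slice $f(z,\cdot)$ almost surely contains no observation. Proposition 7 reduces its interpolation to a Gaussian calculation.

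**Theorem 8.** *Let $\alpha>1/2$, let $P$ be uniform on the cube, and fix $z\in[0,1]$. In $\mathcal C_n$, the minimax rate in probability for estimating $f(z,\cdot)$ in $L_2([0,1]^{K-1})$ is $\varrho_n=n^{-\alpha/(2\alpha+2)}$. More precisely, for all sufficiently large $n$:*

- *for each fixed $\varepsilon>0$, some estimator has error at most $C_\varepsilon\varrho_n$ with probability at least $1-\varepsilon$ for every $f\in\mathcal T$;*
- *every estimator has error at least $c\varrho_n$ with probability at least $1/4$ for some $f\in\mathcal T$.*

### 4.4. Comparison to Related Studies

Table 1 compares conditions for equivalence under random design.

| Study | Class | Decision problems | Condition |
|---|---|---|---|
| Brown et al. (2002) | Hölder, one variable | All | $\alpha>1/2$ |
| Reiss (2008) | Periodic Sobolev, $K$ variables, uniform $P$ | All | $\alpha>K/2$ |
| Theorem 5 | Hölder, fixed Tucker rank, any $P$ | Boundedly many actions | $\alpha>1/2$ |
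| Theorem 3 | Any bounded class, any $P$ | Boundedly many actions | $\int_0^1 tH_{\mathcal F}(t)\,dt<\infty$ |

*Table 1. Sufficient conditions for equivalence with Gaussian white noise.*

For $\alpha>K/2$, the periodic members of $\mathcal T$ lie in a Sobolev ball of regularity greater than $K/2$. Reiss (2008, Theorem 4.3) proves full equivalence on such balls under uniform sampling. The functions used in Theorem 6 are periodic.

Periodic smooth low-rank tensors under uniform sampling therefore have three regimes:

1. For $\alpha\le1/2$, a test distinguishes completion from denoising.
2. For $1/2<\alpha\le K/2$, they differ, but only through problems with very many actions.
3. For $\alpha>K/2$, they are fully equivalent.

## 5. Discussion

Imaizumi & Hayashi (2017) suggested that smoothness plays a role similar to incoherence. The quantity $\kappa_n$ gives one precise form of this idea. A smooth low-rank tensor can be highly localized. However, when $\alpha>1/2$, the part that remains uncertain after observation is small in $L_4$, and this suffices for sampling to act as Gaussian noise.

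Three questions remain. First, the matching rule depends on the loss and on $P$, and it comes from a minimax argument. Its computation is not addressed. Second, in the middle regime we locate the critical value of $\log A$ only between $n^{\gamma}/(\log n)^3$ and $n^{2\alpha/K}$. Third, our proof uses Gaussian noise. Binary and count observations introduce third-order terms, and we do not determine their threshold.

## References

Agterberg, J. and Zhang, A. Statistical inference for low-rank tensors: Heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381, 2024.

Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

Brown, L. D. and Low, M. G. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24, 1996.

Brown, L. D. and Zhang, C.-H. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26, 1998.

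Brown, L. D., Cai, T. T., Low, M. G., and Zhang, C.-H. Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.*, 30, 2002.

Efromovich, S. and Samarov, A. Asymptotic equivalence of nonparametric regression and white noise model has its limits. *Statist. Probab. Lett.*, 28, 1996.

Imaizumi, M. and Hayashi, K. Tensor decomposition with smoothness. In *ICML*, 2017.

Jirak, M., Meister, A., and Rohde, A. Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274, 2026.

Korada, S. B. and Montanari, A. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory*, 57, 2011.

Krzakala, F., Xu, J., and Zdeborová, L. Mutual information in rank-one matrix estimation. In *IEEE Information Theory Workshop*, 2016.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

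Ma, W. and Xia, D. Statistical inference in tensor completion: Optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225, 2024.

Rauhut, H., Schneider, R., and Stojanac, Ž. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.*, 523, 2017.

Reiss, M. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 36, 2008. Theorem numbering follows arXiv:math/0607342.

Suzuki, T., Kanagawa, H., Kobayashi, H., Shimizu, N., and Tagami, Y. Minimax optimal alternating minimization for kernel nonparametric tensor learning. In *NIPS*, 2016.

Torgersen, E. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

Wonham, W. M. Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control*, 2, 1965.

Xia, D., Yuan, M., and Zhang, C.-H. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 49, 2021.

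Zhang, A. and Xia, D. Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory*, 64, 2018.

---

# Supplementary Material

Besides textbook inequalities, we use the following two results.

**Contraction** (Ledoux & Talagrand, 1991, Theorem 4.12). If the functions $\phi_j$ are $L$-Lipschitz and vanish at zero, then for every bounded set $U$ of vectors,
$$\mathbb E\sup_{u\in U}\Big|\sum_je_j\phi_j(u_j)\Big|\le2L\,\mathbb E\sup_{u\in U}\Big|\sum_je_ju_j\Big|.$$

**Covering** (Rauhut et al., 2017, Lemma 2). For $\varepsilon\le1$, the order-$K$ tensors with side length $I$, Tucker rank at most $R$, and unit Frobenius norm have an $\varepsilon$-net in that norm of size at most
$$\big(3(K+1)/\varepsilon\big)^{R^K+KRI}.\tag{5}$$

## A. Proof of Lemma 1

Let $\mathsf p_N$ denote the Poisson$(m)$ probabilities. Conditioning on $N$ gives
$$\Phi(\mu)=\sum_N\mathsf p_N\int F_N\,d\mu^{\otimes N},$$
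where $F_N$ does not depend on $\mu$ and $|F_N|\le1+8N/m$. This power series is entire, so $\Phi$ is smooth.

**Approximation.** By (3), $|V(\mu)-V_0(\mu)|\le\delta$ and
$$|V(\omega)-V(\mu)|\le\sup_p\Big|\sum_\theta(\omega_\theta-\mu_\theta)\psi(\ell_p(\theta))\Big|.$$
Since $\int_0^1w=1$, we have $\mathbb E\omega=\mu$. For an independent copy $\omega'$, the difference $\omega-\omega'$ has the law of
$$\frac1m\sum_{j\le N'}e_jw(r_j)\mathbf 1_{\theta_j},\qquad N'\sim\mathrm{Poisson}(2m).$$
The functions $w(r_j)\psi$ are $12$-Lipschitz on $[0,1]$ and vanish at zero. Jensen's inequality and contraction give
$$\mathbb E|V(\omega)-V(\mu)|\le\frac{24}m\,\mathbb E\max_a\Big|\sum_{j\le N'}e_j\ell(a,\theta_j)\Big|\le24\,\mathbb E\lceil N'/m\rceil\,\mathfrak r_m\le72\,\mathfrak r_m.$$
In the second inequality, we split the sum into blocks of length $m$. Padding the last block cannot decrease its expected maximum.

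**Curvature of $V$.** For $\omega\ge0$, the objective in (3) has a unique minimizer $p$. It lies in the interior of the simplex and has a nondegenerate Hessian. By the implicit function theorem, $V$ is smooth up to the boundary of the nonnegative orthant.

Its first derivative is $DV[v]=\sum_\theta v_\theta\psi(\ell_p(\theta))$. Its second derivative is
$$D^2V[v,v]=\min_{q:\sum_a q_a=0}\Big[2\sum_\theta v_\theta\psi'(\ell_p(\theta))\ell_q(\theta)+2\delta\sum_\theta\omega_\theta\ell_q(\theta)^2+\frac\delta{\log A}\sum_a\frac{q_a^2}{p_a}\Big].$$
This minimum is nonpositive. For a lower bound, drop the last term and minimize over each $\ell_q(\theta)$ separately. Since $|\psi'|\le3$, for $v$ supported on the support of $\omega$ we obtain
$$|D^2V[v,v]|\le\frac9{2\delta}\sum_\theta\frac{v_\theta^2}{\omega_\theta}.\tag{6}$$

**First application of $\mathcal L_h$.** Regard $(\theta_j,r_j)$ as the points of a Poisson process on $\Theta\times(0,\infty)$ with intensity $m\mu\otimes dr$. Only the $N$ points with $r_j<1$ contribute to $\omega$.

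Let $g$ be a real function with $\int g\,d\mu=0$. The map $(\theta,r)\mapsto(\theta,r/(1+tg(\theta)))$ changes the intensity to $m\mu(1+tg)\otimes dr$. Hence, for small $t$,
$$\Phi(\mu(1+tg))=\mathbb E\,V\Big(\frac1m\sum_jw\Big(\frac{r_j}{1+tg(\theta_j)}\Big)\mathbf 1_{\theta_j}\Big).$$
The second derivative of the integrand at zero is $Q(g)=D^2V(\omega)[v,v]+DV(\omega)[v']$, where
$$v=-\frac1m\sum_jr_jw'(r_j)g(\theta_j)\mathbf 1_{\theta_j},\qquad
v'=\frac1m\sum_j\big(2r_jw'(r_j)+r_j^2w''(r_j)\big)g(\theta_j)^2\mathbf 1_{\theta_j}.$$
These formulas define a quadratic form $Q$ on all of $\mathbb R^\Theta$. It depends on the Poisson points but not otherwise on $\mu$.

Since $(w')^2\le36w$, the Cauchy–Schwarz inequality gives
$$v_\theta^2\le\frac{36\,\omega_\theta}m\sum_{j\le N:\,\theta_j=\theta}g(\theta_j)^2.$$
Together with (6), this yields
$$|Q(g)|\le\frac C{\delta m}\sum_{j\le N}g(\theta_j)^2.\tag{7}$$
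For $|t|\|g\|_\infty\le1/2$, the same bound holds for the second derivative at $t$, with the sum taken over $r_j<3/2$. This justifies differentiation under the expectation.

Write $Q(\cdot,\cdot)$ for the associated bilinear form, and define
$$G_N(\theta_1,\dots,\theta_{N+2})=\frac12\,\mathbb E_{r_1,\dots,r_N}\sum_{i=1}^dQ\big(h_i-h_i(\theta_{N+1}),\,h_i-h_i(\theta_{N+2})\big).$$
Integrating the last two variables centers $h$. Therefore
$$\mathcal L_h\Phi(\mu)=\sum_N\mathsf p_N\int G_N\,d\mu^{\otimes(N+2)}.\tag{8}$$
The kernels $G_N$ do not depend on $\mu$, and this series is again entire. Polarization in (7) gives
$$|G_N|\le\frac C{\delta m}\sum_{j\le N}\big(\|h(\theta_j)-h(\theta_{N+1})\|^2+\|h(\theta_j)-h(\theta_{N+2})\|^2\big).$$
Thus $\|G_N\|_{L_2(\mu^{\otimes(N+2)})}\le CN(\delta m)^{-1}S_h(\mu)^{1/2}$.

**Second application of $\mathcal L_h$.** Put $g=h-\int h\,d\mu$. Applying (1) to (8) term by term gives
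$$\mathcal L_h^2\Phi(\mu)=\sum_N\mathsf p_N\int G_N\sum_{j<l\le N+2}\langle g(\theta_j),g(\theta_l)\rangle\,d\mu^{\otimes(N+2)}.$$
Because $g$ is centered, the terms of the inner sum are orthogonal. Each has second moment at most $(\int\|g\|^2d\mu)^2\le S_h(\mu)$. By the Cauchy–Schwarz inequality,
$$|\mathcal L_h^2\Phi(\mu)|\le\frac{C\,\mathbb E[N(N+2)]}{\delta m}S_h(\mu)\le\frac{Cm}\delta S_h(\mu).\qquad\square$$

## B. Proof of Theorem 2

**One observation.** Applying (1) twice gives
$$\mathbb E\Phi(\mu_1)=\Phi(\mu)+\mathcal L_h\Phi(\mu)+\int_0^1(1-s)\,\mathbb E\mathcal L_h^2\Phi(\mu_s)\,ds.$$
Let $\bar h=\int h\,d\mu$. Since $\mathbb E\mu_s=\mu$,
$$\mathbb ES_h(\mu_s)\le16\,\mathbb E\int\|h-\bar h\|^4d\mu_s=16\int\|h-\bar h\|^4d\mu\le16S_h(\mu).$$
By Lemma 1, the remainder is at most $Cm\delta^{-1}S_h(\mu)$ in absolute value.

Apply this to one unit of white noise and, conditionally on $x$, to one sampled entry. The first-order terms agree by (2). Since $\|\cdot\|_2\le\|\cdot\|_4$, the two expected values of $\Phi$ differ by at most
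$$\frac{Cm}\delta\iint\|\theta-\theta'\|_4^4\,d\mu(\theta)\,d\mu(\theta').\tag{9}$$

**All observations.** Fix a finitely supported prior $\pi$, and let $\mu$ be the posterior in $\mathcal H_i$. Adding one unit of white noise gives $i$ entries and $\mathcal G_{n-i}$. Adding one entry gives $i+1$ entries and $\mathcal G_{n-i-1}$.

The expectation of (9) is at most $Cm\kappa_n/(n\delta)$. Summing over $i$ connects $\mathcal G_n$ to $\mathcal C_n$. By Lemma 1, their Bayes risks differ by at most
$$\varepsilon=2\delta+144\,\mathfrak r_m(\ell)+Cm\kappa_n/\delta,$$
for every $\pi$.

**From Bayes risks to risk functions.** Each experiment is dominated by its law $\mathbb P_0$ at $f=0$. Its rules form a convex, weak-* compact subset of $L_\infty(\mathbb P_0)^A$. The risk $\mathsf R(d,f)$ is affine and continuous in the rule $d$.

Let $\mathsf R'(f)$ be the risk of any rule in the other experiment. The minimax theorem gives
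$$\min_d\sup_f[\mathsf R(d,f)-\mathsf R'(f)]=\sup_\pi\min_d\int[\mathsf R(d,f)-\mathsf R'(f)]\,d\pi(f)\le\varepsilon,$$
where $\pi$ ranges over finitely supported priors. Thus $\Delta_n(\ell)\le\varepsilon$.

For the first claim, take $\delta=\sqrt{m\kappa_n}$. The claim is trivial if this exceeds one. For the second, assume $\kappa_n\log A\le1$ and take $m=\lceil(\log A/\kappa_n)^{1/2}\rceil$. If $\kappa_n=0$, take limits in $\delta$ and $m$. $\square$

## C. Proof of Theorem 3

### C.1. Sufficiency

Fix $t\in(0,B]$ and a minimal $t/4$-net $\mathcal N\subset\mathcal F$. For $g,g'\in\mathcal N$, put
$$d(g,g')=P(|g-g'|>t).$$
Let $p(t)>0$ be the smallest value of $d(g,g')$ among pairs with $P(|g-g'|>2t)>0$. If there is no such pair, put $p(t)=1$.

**Pairwise tests.** Work in $\mathcal H_i$, whose white-noise part $Z$ has precision $s=n-1-i$. Set
$$\varphi=\operatorname{sign}(g-g')\mathbf 1\{|g-g'|>t\},\qquad \bar g=(g+g')/2,$$
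and define the antisymmetric statistic
$$T(g,g')=\sum_{l\le i}\varphi(x_l)\big(y_l-\bar g(x_l)\big)+Z(\varphi)-s\langle\bar g,\varphi\rangle.$$

Suppose $\|f-g\|_\infty\le t/4$. Then $\varphi\cdot(f-\bar g)\ge t|\varphi|/4$. Given the design, $T$ is Gaussian with variance $v=\sum_{l\le i}|\varphi(x_l)|+s\,d(g,g')$ and mean at least $tv/4$. Writing $d=d(g,g')$, we obtain
$$\mathbb P_f(T\le0)\le\mathbb Ee^{-t^2v/32}=(1-d+de^{-t^2/32})^i\,e^{-t^2sd/32}\le e^{-cnt^2d},$$
where $c$ depends only on $B$.

**An estimator.** Let $\hat g\in\mathcal N$ minimize
$$D(g)=\max\{d(g,g'):g'\in\mathcal N,\ T(g,g')\le0\}.$$
Let $g^*\in\mathcal N$ be within $t/4$ of $f$. By antisymmetry,
$$d(\hat g,g^*)\le\max\{D(\hat g),D(g^*)\}=D(g^*).$$
A union bound therefore gives
$$\mathbb P_f\big(d(\hat g,g^*)\ge u\big)\le\exp\big(H_{\mathcal F}(t/4)-cnt^2u\big).$$

The quantity $P(|\hat g-g^*|>2t)$ is at most $d(\hat g,g^*)$, and it vanishes unless $d(\hat g,g^*)\ge p(t)$. Hence
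$$\mathbb E_fP(|\hat g-f|>5t/2)\le\min\Big\{\frac{H_{\mathcal F}(t/4)+1}{cnt^2},\ e^{H_{\mathcal F}(t/4)-cnt^2p(t)}\Big\}.$$
A posterior draw $f'$ has the same joint law with the data as $f$. Thus $\mathbb EP(|f-f'|>5t)$ is at most twice this bound.

**Summation over scales.** Let $t_j=B2^{-j}$. For $|u|\le2B$,
$$u^4\le\sum_{j\ge1}(10t_j)^4\,\mathbf 1\{|u|>5t_j\}.$$
Consequently,
$$\kappa_n\le C\sum_{j\ge1}\min\Big\{t_j^2\big(H_{\mathcal F}(t_j/4)+1\big),\ nt_j^4\,e^{H_{\mathcal F}(t_j/4)-cnt_j^2p(t_j)}\Big\}.\tag{10}$$
The first entries of the minima are summable when $\int_0^1tH(t)\,dt<\infty$. For each fixed $j$, the second entry tends to zero. Dominated convergence and Theorem 2 prove (a).

### C.2. Necessity

Put $\beta_0=0$, and for $j\ge1$ put $\beta_j=\lfloor H(2^{-j})/\log2\rfloor$ and $b_j=\beta_j-\beta_{j-1}$. Divergence of the integral gives $\sum_j4^{-j}\beta_j=\infty$, and hence $\sum_j4^{-j}b_j=\infty$.

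The indices with $b_j\le j$ contribute a finite amount. Divide the remaining indices into consecutive finite blocks $J_1,J_2,\dots$ such that $\sum_{j\in J_l}4^{-j}b_j\ge l$.

Choose $n_l$ increasing fast enough that $[0,1]$ contains disjoint intervals $I_j$ of length $4^{j-1}b_j/n_l$, for all $l$ and $j\in J_l$. On each $I_j$, choose $2^{b_j}-1$ orthogonal functions with values $\pm1$, and extend them by zero. Let $\mathcal F$ consist of all sums $\sum_j2^{-j}\phi_j$, where $\phi_j$ is one of these functions or is zero.

Truncation after scale $j$ causes error at most $2^{-j-1}$ and leaves at most $2^{\beta_j}$ functions. Therefore $H_{\mathcal F}\le H$.

At sample size $n_l$, test $f=0$ against the functions whose nonzero components are exactly those in $J_l$. Give these alternatives the uniform prior. In $\mathcal G_{n_l}$, the chi-square divergence of the mixture from the null satisfies
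$$1+\chi^2=\mathbb Ee^{n_l\langle f,f'\rangle}=\prod_{j\in J_l}\Big(1+\frac{e^{b_j/4}-1}{2^{b_j}-1}\Big)\longrightarrow1,$$
where $f,f'$ are independent prior draws. The limit uses $b_j>j$ and $\min J_l\to\infty$. Thus every test has maximum error at least $1/2-o(1)$.

In $\mathcal C_{n_l}$, all alternatives have the same square $u=\sum_{j\in J_l}4^{-j}\mathbf 1_{I_j}$. The statistic $\sum_iu(x_i)(y_i^2-1)$ has mean zero under the null. Under each alternative, its mean is
$$n_l\int u^2=\frac14\sum_{j\in J_l}4^{-j}b_j\ge l/4.$$
In both cases its variance is at most $Cn_l\int u^2$. Chebyshev's inequality gives a test whose maximum error tends to zero. This proves (b). $\square$

## D. Proof of Theorem 5

**Entropy.** Divide the cube into $M^K$ equal cells. On each cell, use tensor-product polynomial interpolation with $\underline\alpha+1$ nodes per axis. Taylor's theorem and stability of interpolation give
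$$\|f-f'\|_\infty\le CM^{-\alpha}+C\max_{\text{nodes}}|f-f'|\qquad(f,f'\in\mathcal T).$$
The values at the nodes form a tensor of side length $I=(\underline\alpha+1)M$, Tucker rank at most $R$, and Frobenius norm at most $BI^{K/2}$.

Take $M=\lceil Ct^{-1/\alpha}\rceil$. Cover these tensors at Frobenius radius $ct$, using (5) and a grid for the norm. Choosing one member of $\mathcal T$ for each occupied ball gives
$$H_{\mathcal T}(t)\le Ct^{-1/\alpha}\log(2/t),\qquad0<t\le1.\tag{11}$$
For $\alpha>1/2$, Theorem 3(a) now applies.

**Rate.** Put $\alpha'=\min(\alpha,1)$. If $P(|g-g'|>2t)>0$, then $|g-g'|>2t$ at some point of the support of $P$. By Hölder continuity, $|g-g'|>t$ within distance $ct^{1/\alpha'}$ of that point. Assumption 4 gives $p(t)\ge ct^{K/\alpha'}$.

Set $\nu=2+K/\alpha'+1/\alpha$ and $\tau=n^{-1/\nu}\log n$. For $t_j\ge\tau$,
$$nt_j^2p(t_j)\ge c(\log n)^\nu t_j^{-1/\alpha},\qquad H_{\mathcal T}(t_j/4)\le Ct_j^{-1/\alpha}\log n.$$
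Since $\nu>2$, these terms contribute $O(1/n)$ to (10).

By (11), the remaining terms contribute at most
$$C\tau^{2-1/\alpha}\log n\le Cn^{-\gamma}(\log n)^3,$$
because $\gamma=(2-1/\alpha)/\nu$. Theorem 2 completes the proof. $\square$

## E. Proof of Theorem 6

Fix a smooth function $\phi\ge0$, compactly supported in $(0,1)$, with $\int\phi^2=1$. For integers $J\le M$ and signs $\zeta_{k,i}$, define
$$f_\zeta(x)=\rho\prod_{k=1}^K\sum_{i=1}^J\zeta_{k,i}\,\phi(Mx_k-i+1).\tag{12}$$
This function has rank one. It belongs to $\mathcal T$ whenever $\rho\le c_1M^{-\alpha}$, for a suitable constant $c_1>0$. Let $\pi$ be the uniform prior on the signs.

### E.1. Tests

Fix $b>0$, and take $\rho=bn^{-1/4}$ and $J=M=\lfloor(c_1/\rho)^{1/\alpha}\rfloor$. Put $\lambda=n\rho^2$. Then $\lambda/M\to b^4/c_1^2$ if $\alpha=1/2$, and $\lambda/M\to0$ if $\alpha<1/2$. We test zero against (12).

For independent $\zeta,\zeta'\sim\pi$, let $O_k=M^{-1}\sum_i\zeta_{k,i}\zeta'_{k,i}$. These variables are independent, bounded by one, and sub-Gaussian with variance proxy $1/M$. In $\mathcal G_n$, integrating first over $O_1$ gives, for $\lambda<M$,
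$$1+\chi^2=\mathbb E\exp\Big(\lambda\prod_kO_k\Big)\le\mathbb E\exp\Big(\frac{\lambda^2O_2^2}{2M}\Big)\le\Big(1-\frac{\lambda^2}{M^2}\Big)^{-1/2}.$$
If $\lambda/M\le1/2$, every test therefore has maximum error at least $1/2-\lambda/(2M)$.

In $\mathcal C_n$, consider $n^{-1/2}\sum_i(y_i^2-1)$. Its law is the same under all alternatives. By the central limit theorem, it converges to $N(0,2)$ under the null and to $N(b^2,2)$ under the alternatives. With threshold $b^2/2$, both errors converge to $\mathbb P(N(0,1)>b^2/\sqrt8)$.

For small $b$, this is at most $1/2-cb^2$. When $\alpha=1/2$, the difference between the experiments is thus at least $cb^2-Cb^4>0$. When $\alpha<1/2$, let $b\to\infty$ after $n\to\infty$. This proves (a).

### E.2. Many actions

**The decision problem.** Let $\Gamma\ge4$ be a large constant, and take
$$M=\lceil(\Gamma n)^{1/K}\rceil,\quad J=\lfloor M^{2\alpha/K}\rfloor,\quad \rho=c_1M^{-\alpha},\quad N=J^K,\quad q=\lceil2N/\Gamma\rceil.$$
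The condition $\alpha\le K/2$ ensures $J\le M$. We have $N\rho^2\to c_1^2$ and
$$\lambda:=n\|f_\zeta\|_2^2=n\rho^2N/M^K\longrightarrow c_1^2/\Gamma.$$
We take $\Gamma$ and $n$ large enough that $\lambda\le1/2$.

The function $f_\zeta$ has $N$ active cells. Its sign on cell $\mathbf i$ is $\xi_{\mathbf i}=\prod_k\zeta_{k,i_k}$, and these signs are orthonormal under $\pi$.

An action is a vector $v\in\{0,\pm1\}^N$ with at most $q$ nonzero entries. The number of actions satisfies $\log A_n\le q\log(2eN/q)$. Define the gain
$$X_v=q^{-1/2}\langle v,\xi\rangle,$$
and let $\widetilde X_v$ be its truncation to $[-T,T]$. The loss is $(T-\widetilde X_v)/(2T)$ on the functions (12), and zero elsewhere.

**Effect of truncation.** For fixed $v$, the variable $X_v$ is symmetric under $\pi$ and has variance at most one. It is a polynomial of degree $K$ in independent signs, so Bonami's inequality gives $\int X_v^4\,d\pi\le9^K$. Hence $X_v-\widetilde X_v$ has mean zero and $L_2(\pi)$ norm at most $3^K/T$.

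Let $\Lambda_\zeta$ be the likelihood ratio against $f=0$. Its null variance is $e^\lambda-1$ in $\mathcal G_n$ and $(\int e^{f_\zeta^2})^n-1$ in $\mathcal C_n$. Both are at most $2\lambda$ for large $n$. For any rule $\hat v$ in either experiment, the Cauchy–Schwarz inequality gives
$$|\mathbb E(X_{\hat v}-\widetilde X_{\hat v})|=\Big|\mathbb E_0\int(\Lambda_\zeta-1)(X_{\hat v}-\widetilde X_{\hat v})\,d\pi\Big|\le\frac{3^K\sqrt{2\lambda}}T.\tag{13}$$

**Denoising.** The normalized cell coefficients form a vector $Y$, which is standard Gaussian under the null. We have
$$\Lambda_\zeta=\exp\big(\sqrt{\lambda/N}\langle Y,\xi\rangle-\lambda/2\big)=1+\sqrt{\lambda/N}\langle Y,\xi\rangle+E_\zeta,$$
where $\mathbb E_0E_\zeta^2=e^\lambda-1-\lambda\le\lambda^2$. By orthonormality of the signs, every rule satisfies
$$\mathbb EX_{\hat v}\le\sqrt{\frac\lambda N}\,\mathbb E_0\max_v\frac{\langle Y,v\rangle}{\sqrt q}+\lambda\le\sqrt{\frac{2\lambda\log A_n}N}+\lambda\le C\sqrt{\frac{\lambda\log\Gamma}\Gamma}.\tag{14}$$

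**Completion.** In each active cell containing exactly one observation, let $\hat v_{\mathbf i}$ be the sign of the response. Set the other coordinates to zero. If there are more than $q$ such cells, return zero.

The expected number of these cells is $(1+o(1))e^{-1/\Gamma}N/\Gamma$. The total number of observations in active cells is binomial with mean $(1+o(1))N/\Gamma$. It exceeds $q$ with probability exponentially small in $N$. Thus $\hat v$ has at least $N/(2\Gamma)$ nonzero coordinates in expectation, for large $n$.

Given the cell labels of all observations, each point is uniform in its cell. Each nonzero coordinate then satisfies $\mathbb E[\hat v_{\mathbf i}\xi_{\mathbf i}]\ge c\rho$. Therefore
$$\mathbb EX_{\hat v}\ge\frac{c\rho N}{2\Gamma\sqrt q}\ge c_2\sqrt\lambda,$$
where $c_2>0$ does not depend on $\Gamma$.

**Conclusion.** Choose $T$ so that (13) is at most $c_2\sqrt\lambda/8$. Choose $\Gamma$ so that (14) is at most $c_2\sqrt\lambda/4$. The Bayes risks then differ by at least $c_2\sqrt\lambda/(4T)$, which is bounded away from zero.

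Finally, $\log A_n=O(N)=O(n^{2\alpha/K})$. On the subclass (12),
$$\kappa_n\le16n\|f_\zeta\|_4^4\le C\rho^2\lambda=O(1/N).$$
This proves (b). $\square$

## F. Proof of Proposition 7

Rescale so that $r=1$. By (11), the closed convex hull of $\Psi(\mathcal T)$ is compact. Project $\widehat\Psi$ onto this hull, and round the result to a finite $\eta/2$-net $\mathcal A$. This increases the error by at most $\eta/2$.

Let $\vartheta$ equal one up to $(1+\eta/2)^2$, equal zero from $(1+\eta)^2$ onward, and be linear in between. It is $1/\eta$-Lipschitz. Define
$$\ell(a,f)=1-\vartheta(\|a-\Psi f\|^2).$$
The rounded estimator has risk at most $\mathbb P_f(\|\widehat\Psi-\Psi f\|>1)$. The risk of any rule bounds its probability of an error greater than $1+\eta$. It therefore suffices to bound $\Delta_n(\ell)$.

Fix $u_j=\Psi f_j$ for $j\le m$. An action farther than $2$ from every $u_j$ makes all the terms $\vartheta(\|a-u_j\|^2)$ vanish. Hence
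$$\mathbb E\max_a\Big|\sum_je_j\ell(a,f_j)\Big|\le\sqrt m+\mathbb E\max_{i\le m}D_i,\qquad
D_i=\sup_{\|a-u_i\|\le2}\Big|\sum_je_j\vartheta(\|a-u_j\|^2)\Big|.$$

Only indices with $\|u_j-u_i\|\le4$ contribute to $D_i$. Translate $u_i$ to zero, apply contraction to $\vartheta-1$, and expand
$$\|a-u_j\|^2=\|a\|^2-2\langle a,u_j\rangle+\|u_j\|^2.$$
This gives $\mathbb ED_i\le C\sqrt m/\eta$.

Changing one sign changes $D_i$ by at most $2$. The bounded differences inequality gives
$$\mathbb E\max_iD_i\le C\sqrt m/\eta+C\sqrt{m\log(2m)}.$$
Thus $\mathfrak r_m(\ell)\le C\eta^{-1}\sqrt{\log(2m)/m}$. Apply Theorems 2 and 5 with $m=\lceil n^{\gamma/2}\rceil$. $\square$

## G. Proof of Theorem 8

By Proposition 7, it suffices to work in $\mathcal G_n$. Put $M=\lceil n^{1/(2\alpha+2)}\rceil$.

**Upper bound.** Let $\phi_1,\dots,\phi_I$ be the orthonormal basis of piecewise Legendre polynomials of degree at most $\underline\alpha$ on $M$ equal intervals. Let $\Pi$ be the projection onto the $K$-fold tensor-product space. Then $\|f-\Pi f\|_\infty\le CM^{-\alpha}$.

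Put $k_z=\sum_i\phi_i(z)\phi_i$, so that $\|k_z\|_2^2\le CM$. The coefficients of $(\Pi f)(z,\cdot)$ are
$$\langle f,\ k_z\otimes\phi_{i_2}\otimes\cdots\otimes\phi_{i_K}\rangle.$$
They form a tensor of Tucker rank at most $R$. The experiment $\mathcal G_n$ reveals them with i.i.d. Gaussian errors of variance at most $CM/n$.

Estimate this tensor by least squares over Tucker rank at most $R$. Its Frobenius error is at most twice the largest inner product of the noise with a unit tensor of Tucker rank at most $2R$. By (5) and Dudley's entropy bound, the expectation of that supremum is at most $C\sqrt M\sqrt{M/n}$.

The expected slice error is therefore at most
$$C\big(M^{-\alpha}+M/\sqrt n\big)\le C\varrho_n.$$
Markov's inequality gives the upper bound.

**Lower bound.** Let $\phi_0$ be smooth and supported in $[-1,1]$, with $\phi_0(0)=1$. With $\phi$ as in (12), consider
$$f_\zeta(x)=\rho\,\phi_0(M(x_1-z))\sum_{i=1}^M\zeta_i\,\phi(Mx_2-i+1),\qquad\rho=c_3M^{-\alpha}.$$
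For small $c_3$, these rank-one functions belong to $\mathcal T$.

The Varshamov–Gilbert bound provides at least $2^{M/8}$ sign vectors with pairwise Hamming distance at least $M/8$. Their slices at $z$ are separated by at least $\rho/\sqrt2$. Their pairwise Kullback–Leibler divergences are at most
$$Cn\rho^2/M\le Cc_3^2M.$$
For sufficiently small $c_3$ and large $n$, Fano's inequality shows that every estimator has error greater than $\rho/4$ with probability at least $1/2$ for one of these functions. Proposition 7 with $\eta=1$ transfers this bound to $\mathcal C_n$. $\square$
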